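# Locality of the Block-Spin Renormalization Group Flow and Local Generative Modeling at the Ising Critical Point

Claude

*Autonomous unpublished manuscript*

**Abstract.** Renormalization group flow matching (RGFM) generates data from coarse to fine scales using only local patches. Its existing guarantee assumes that the renormalized action stays quasi-local along the flow. At a strongly interacting critical point, where the method is most needed, this assumption is an open problem of the renormalization group (RG) itself. We prove quasi-locality for the critical two-dimensional Ising model under the Gaussian block-spin RG, with a small normalization constant that is independent of the scale. On average over the renormalized field, the score, the velocity field and the Hessian of the action are local up to an error $\exp(-cR/\ln^5R)$ at a distance of $R$ blocks. The bound is uniform in the system size and in the number of RG steps, and it passes to the non-Gaussian fixed point. Consequently, the critical model on an $L\times L$ torus is generated to small total variation error by $O(\ln L)$ layers of local stochastic maps on patches of side $O(\ln L\,(\ln\ln L)^5)$. We also determine the locality length up to constants. It is of order $\Lambda^{-1}$ at RG scale $\Lambda$ when the field is rescaled with its anomalous dimension, and of order $\Lambda^{-8/7}$ with the canonical rescaling.

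## I. INTRODUCTION

### A. Background

A generative model is local if each of its steps reads only a small neighborhood of the variables that it updates. Whether such steps can reverse a noising process depends on the decay of conditional correlations along that process [1,2]. Critical systems are a demanding test, because their correlations extend over the whole sample. The natural remedy is to generate one scale at a time by inverting an RG transformation. This idea underlies hierarchical stochastic circuits [3], wavelet models [4] and recent samplers for lattice field theory [5,6].

Masuki and Ashida [7] turned this idea into RGFM, which uses an exact RG flow as the probability path of flow matching. They showed that patches of side $O(\ln L)$ suffice, provided that the Hessian of the renormalized interaction decays on the running length $\Lambda^{-1}$. This is their Assumption IV.3. They also proposed critical systems as an application, since long-range correlations need not imply long-range interactions.

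The proposal rests on a property of the RG that is hard to establish. Renormalized measures can fail to be quasi-local [8]. Positive results are known for single RG steps in special examples [9], away from criticality [10], near Gaussian fixed points [11], and for Gibbs measures at high temperature or under weak noise [12]. For the critical planar Ising model, the scaling limit of the magnetization is known [13], as is an operator-algebraic fixed point [14]. Neither controls the renormalized action, and recent rigorous work on the block-spin flow treats the noncritical case [15]. We know of no earlier proof that a stochastic block-spin transformation remains local, uniformly in the number of steps, at a non-Gaussian critical point of a short-range model.

In this work, we give such a proof and deduce an unconditional guarantee for local generation at criticality.

### B. Summary of the main results

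We use the linear Gaussian block-spin transformation of Bell and Wilson [16], written as an RGFM path with a block cutoff. It has one free normalization constant $a$, which we fix at a small value independent of the scale.

*Locality theorem (informal).—For the critical planar Ising model, a window of radius $R$ determines the RGFM velocity field up to a mean error $\exp(-cR/\ln^5R)$, at every RG scale. Local inverse RG steps on patches of side*
$$R=O\big(\ln(L/\varepsilon)\,[\ln\ln(L/\varepsilon)]^5\big)$$
*generate a distribution within total variation distance $\varepsilon$ of the Ising measure.*

The proof studies the posterior law of the spins given the noisy block spins. Conditioning on block sums creates antiferromagnetic couplings, so the usual monotonicity tools do not apply. We proceed in three steps.

1. We prove a finite-size criterion that needs no monotonicity. If the posterior mixes on average at one scale, then it mixes almost exponentially at all larger scales.
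2. We verify the criterion when single spins are observed. The posterior is then a planted random-field Ising model.
3. We show that, for small $a$, observing single spins reveals almost nothing beyond observing block spins.

Step 2 builds on disagreement percolation and tortuosity arguments for the random-field model [17–19]. The closest earlier work is that of Huang and Xia [20]. They use the planted model to reconstruct Ising interfaces from the magnetization field, and their proof contains qualitative relatives of steps 2 and 3. We need versions with arbitrary blocks of revealed spins, and we prove these directly. Step 1 is what yields a decay rate for the block-spin posterior.

Section II defines the flow and Sec. III states the generation theorem. Section IV proves locality and its consequences, and Sec. V discusses limitations. Appendix A states the published results that we use, and Appendix B proves five lemmas.

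## II. BLOCK-SPIN RENORMALIZATION GROUP FLOW MATCHING

### A. Block spins

Let $\mu$ be the nearest-neighbor Ising measure at the critical temperature on $\mathbb T=(\mathbb Z/L\mathbb Z)^2$, where $L=2^n$. Distances are in the maximum norm. For dyadic $r$, an *$r$-block* is a square of the standard partition of $\mathbb T$ into squares of side $r$. For a block $B$, we write $B^+$ and $B^{++}$ for the concentric squares of $3\times3$ and $5\times5$ blocks. The projection that averages over $r$-blocks is $P_r$.

The level-$j$ lattice $\mathbb T_j$ is the set of $2^j$-blocks, with unit spacing. For $u\in\mathbb T_j$, define
$$\Phi_u=2^{-15j/8}\sum_{x\in u}\sigma_x,\qquad X^{(j)}_u=\sqrt a\,\Phi_u+g_u .\tag{1}$$
Here and below, $g$ and $g'$ denote fresh standard Gaussian noise. We couple these fields by the RG step
$$X^{(j+1)}_v=2^{-15/8}\sum_{u\subset v}X^{(j)}_u+\sqrt{1-2^{-7/4}}\;g'_v ,\tag{2}$$
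which preserves the form (1).

### B. RG diffusion and velocity field

Let $\Pi$ average a field on $\mathbb T_j$ over $2\times2$ cells. Put $\Gamma=I-2^{-7/4}\Pi$ and $K_t=I-t\Gamma$ for $t\in[0,1]$. The RG diffusion of Ref. [7], with cutoff $K_t$ and a white reference measure, is
$$X_t=\sqrt{K_t}\,X^{(j)}+\sqrt{I-K_t}\,g'=\sqrt{aK_t}\,\Phi+g .\tag{3}$$
At $t=1$, the three nonconstant modes of each cell are independent white noise, and the normalized constant modes form $X^{(j+1)}$. Decimation is therefore exact.

Let $p_t$ be the density of $X_t$, let $V_t=-\ln p_t-|X|^2/2$ be the interaction, and let $m_t=\mathbb E[\Phi\mid X_t]$ be the denoiser. Differentiating the Gaussian kernel gives the velocity field $v_t$ and the derivatives of $V_t$:
$$v_t=\big(\partial_t\sqrt{aK_t}\big)m_t,\qquad \nabla V_t=-\sqrt{aK_t}\,m_t,\qquad \nabla^2V_t=-\sqrt{aK_t}\,\mathrm{Cov}(\Phi\mid X_t)\sqrt{aK_t}.\tag{4}$$
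The matrix $K_t$ acts within cells. Thus all locality questions concern $m_t$ and the posterior covariance.

The diffusion can be reversed as follows. Set $Z_0=\sqrt{aK_1}\,X_1$, which is a function of $X^{(j+1)}$. For a Brownian motion $\mathsf B$, set $Z_\tau=Z_0+\tau a\Gamma\Phi+\sqrt{a\Gamma}\,\mathsf B_\tau$. Jointly with $\Phi$, the field $Z_\tau$ has the law of $\sqrt{aK_{1-\tau}}\,X_{1-\tau}$, and it is a sufficient statistic for the path up to time $\tau$. Hence, for another Brownian motion $\tilde{\mathsf B}$,
$$dZ_\tau=a\Gamma\,\mathbb E[\Phi\mid Z_\tau]\,d\tau+\sqrt{a\Gamma}\,d\tilde{\mathsf B}_\tau ,\tag{5}$$
and $Z_1/\sqrt a$ has the law of $X^{(j)}$.

Throughout, $c,C>0$ are universal constants that may change between lines. We write $\vartheta$ for any function of the form
$$\vartheta(x)=C\exp\big[-cx/\ln^5(x+e^5)\big].$$
For probability measures, $\|\cdot\|$ is the total variation distance.

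## III. LOCAL GENERATIVE MODELING AT CRITICALITY

We invert the RG one patch at a time by Bayes' rule, as in Refs. [1,2]. All conditional laws below refer to the joint law of $(\sigma,X^{(0)},\dots,X^{(n)})$.

**Algorithm 1.** Sampling with dyadic patch size $R$.

1. Draw the single real number $X^{(n)}$.
2. For $j=n-1,\dots,0$, divide $\mathbb T$ into $2^{j+1}R$-blocks and color them periodically with four colors. Treat the colors in turn. In each block $B$ of the current color, replace $X^{(j+1)}_B$ by a sample of $X^{(j)}_B$, conditioned on the variables currently stored in $B^+$.
3. Replace $X^{(0)}$ by $\sigma$ in the same way, using $R$-blocks.

When the block side exceeds $L/8$, the step is done by a single exact conditional sample, which involves only $O(R^2)$ variables. Blocks of the same color can be updated in parallel. The algorithm therefore has $O(\ln L)$ layers, and it reads $O(L^2)$ variables in total.

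**Theorem III.1.** *Local generation of the critical Ising model.—There is a universal $a_0>0$ with the following property. Let $0<a\le a_0$, $0<\varepsilon<1$, $\mathcal L=\ln(eL/\varepsilon)$ and*
$$R\ge Ca^{-4/7}\,\mathcal L\,\ln^5(e+\mathcal L).$$
*Then the output of Algorithm 1 has total variation distance at most $\varepsilon$ from $\mu$. The same holds if step 2 is carried out by Eq. (5), with each $\mathbb E[\Phi_u\mid Z_\tau]$ replaced by the conditional expectation given only the cells that meet the ball of radius $R$ around $u$.*

The proof is given in Sec. IV E.

## IV. LOCAL APPROXIMABILITY OF THE FLOW

Our main theorem is the following.

**Theorem IV.1.** *Locality along the critical flow.—Let $0<a\le a_0$, $0\le j<n$, $t\in[0,1]$ and $p\ge2$. Let $u,v\in\mathbb T_j$, and let $W\subset\mathbb T_j$ contain the ball of radius $R$ around $u$. Then*
$$\big\|m_{t,u}-\mathbb E[\Phi_u\mid X_{t,W}]\big\|_{L_p}\le\vartheta(a^{4/7}R),\qquad \big\|\mathrm{Cov}(\Phi_u,\Phi_v\mid X_t)\big\|_{L_p}\le\vartheta(a^{4/7}|u-v|).\tag{6}$$
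*The constants depend only on $p$.*

*Remark.* By Eq. (4), the same bounds hold for the score and for the Hessian of $V_t$. They hold for the velocity field with an additional integrable factor $(1-t)^{-1/2}$. Averaging over the field is necessary: at $j=t=0$ and $X=0$, the posterior is $\mu$ itself, so its covariance decays only as a power (cf. Ref. [21]).

Section IV A formulates a mixing theorem for the posterior. Sections IV B–IV D prove it, following the three steps listed in Sec. I B. Sections IV E and IV F derive its consequences.

### A. Mixing of the posterior

**Definition IV.1.** *Admissible observation.—* Let $\ell$ be dyadic and $s>0$. From here on, a *cell* is an $\ell$-block. For each cell $D$, fix a symmetric matrix $Q_D$ on $\mathbb R^D$ and a number $s_D$ such that
$$0\preceq Q_D\preceq s_DI,\qquad Q_D\mathbf 1=s_D\mathbf 1,\qquad s\le s_D\le4s .$$
The observation is $H_D=Q_D\sigma_D+Q_D^{1/2}g_D$. Its length scale is $\xi=s^{-4/7}$.

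The likelihood of $H_D$ is proportional to $\exp(\langle H_D,\sigma_D\rangle-\frac12\langle\sigma_D,Q_D\sigma_D\rangle)$. The posterior therefore keeps the Markov property across the boundary of any union of cells.

For random variables $U,U'$ and conditioning data $G$, define
$$d(U;U'\mid G)=\mathbb E\,\big\|\mathbb P(U,U'\mid G)-\mathbb P(U\mid G)\otimes\mathbb P(U'\mid G)\big\|=\mathbb E\,\big\|\mathbb P(U'\mid U,G)-\mathbb P(U'\mid G)\big\| .$$
This quantity is symmetric, and it decreases when $U$ is replaced by a function of $U$. The triangle inequality gives the chain rule
$$d(U_1,U_2;U'\mid G)\le d(U_1;U'\mid G)+d(U_2;U'\mid G,U_1).\tag{7}$$

**Definition IV.2.** *Mixing coefficient.—* Given a set $S$ of revealed spins, write $G_V=(H_V,\sigma_{S\cap V})$. For dyadic $r$ with $\ell\le r\le L/8$, let
$$\delta(r)=\max\, d(\sigma_B;\sigma_{(B^+)^c}\mid G_{B^+}),$$
where the maximum is over $r$-blocks $B$ and unions $S$ of $r$-blocks.

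**Theorem IV.2.** *Posterior mixing.—There is a universal $\theta_0>0$ such that every admissible observation with $\ell\le\theta_0\xi$ satisfies $\delta(r)\le\vartheta(r/\xi)$.*

We begin with two elementary properties of $\delta$.

**Lemma IV.3.** *Further conditioning and gluing.—Let $S$ be a union of $r$-blocks.*

*(a) Let $B$ be an $r$-block. Let $\mathcal F$ contain $G_{B^+}$ and be determined by $G_{B^+}$ together with the values of $\sigma$ and $H$ outside $B^+$. Then $\mathbb E\|\mathbb P(\sigma_B\mid\mathcal F)-\mathbb P(\sigma_B\mid G_{B^+})\|\le\delta(r)$.*

*(b) Let $A$ be a union of $r$-blocks $B_1,\dots,B_k$, let $A^+=\bigcup B_i^+$, and let $V\supset A^+$ be a union of $r$-blocks. Then $d(\sigma_A;\sigma_{(A^+)^c}\mid G_V)\le2k\delta(r)$. In particular, $\delta(\lambda r)\le2\lambda^2\delta(r)$ for dyadic $\lambda$.*

*Proof.* Given the spins outside $B^+$, the observations there are independent of everything inside. So (a) holds for the largest allowed $\mathcal F$ by definition, and for the others by Jensen's inequality.

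For (b), apply Eq. (7) to $\sigma_{B_1},\dots,\sigma_{B_k}$. In the $i$-th term, add $B_1,\dots,B_{i-1}$ to $S$. That term is the mean distance between two conditional laws of $\sigma_{B_i}$, and (a) applies to both. ∎

### B. A finite-size criterion

The only input from the critical model in this subsection is the following property of the prior.

**Lemma IV.4.** *Ratio mixing.—Let $\Delta$ be a square of side at most $3\lambda r$, with $\lambda\ge1$, surrounded by a collar of width $r$. For any two spin configurations outside the collar, the conditional laws of $\sigma_\Delta$ have density ratio at most $e^{C\lambda}$.*

The proof is in Appendix B 1.

**Proposition IV.5.** *Self-improvement.—There is a universal $C_1$ such that, if $\lambda\ge64$ is dyadic, $\lambda r\le L/8$ and $e^{C_1\lambda}\delta(r)\le1$, then*
$$\delta(\lambda r)\le\big(e^{C_1\lambda}\delta(r)\big)^{\lambda/16}.$$

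*Proof.* Let $B$ be a $\lambda r$-block and $S$ a union of $\lambda r$-blocks. The region $B^+\setminus B$ consists of $\lambda$ concentric rings, each made of at most $12\lambda$ $r$-blocks. Put $k=\lfloor\lambda/12\rfloor\ge\lambda/16$. Choose $2k-1$ groups of five consecutive rings, with one unused ring between successive groups.

*Step 1: a local minorization.* Fix a group $V$. Let $U$, $M$ and $U'$ be the spins on its first, third and fifth rings, and let $\pi=\mathbb P(\cdot\mid G_V)$. Under $\pi$, the variables $U$ and $U'$ are independent given $M$. Define
$$t(u)=\|\pi(M\mid U=u)-\pi(M)\|,$$
and define $t'(u')$ in the same way. By Lemma IV.3(b), $t(U)$ and $t'(U')$ have mean at most $24\lambda\delta(r)$.

Let $\alpha(z)=\min\{1,\pi(z\mid u)/\pi(z)\}$, where $z$ ranges over the values of $M$, and define $\alpha'$ likewise. Then $\sum_z\pi(z)\alpha(z)=1-t(u)$, and $\alpha\alpha'\ge\alpha+\alpha'-1$. Hence
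$$\frac{\pi(u,u')}{\pi(u)\pi(u')}=\sum_z\frac{\pi(z\mid u)\pi(z\mid u')}{\pi(z)}\ge\big(1-t(u)-t'(u')\big)_+\ge f(u)f'(u'),\tag{8}$$
where $f=(1-2t)_+$ and $f'=(1-2t')_+$.

Using independent randomness, declare $V$ *good* with probability
$$q(u,u')=\frac{\pi(u)f(u)\,\pi(u')f'(u')}{\pi(u,u')}\le1 ,$$
and *bad* otherwise. Given $G_V$, the probability of being bad is $1-\pi(f)\pi(f')$. Its mean is at most $96\lambda\delta(r)$.

The label of $V$ depends only on $\sigma_V$, $H_V$ and its own randomness. Applying Lemma IV.4 across the unused rings, we find that any $k$ specified groups are all bad with probability at most $(e^{C\lambda}\,96\lambda\delta(r))^k$.

*Step 2: a good group decouples its two sides.* Sum the posterior weight over the three middle rings of $V$. This produces a kernel $T(u,u')$ that depends only on $G_V$. The law $\pi(u,u')$ equals $T(u,u')$ times a function of $u$ times a function of $u'$. Therefore $T(u,u')q(u,u')$ is a product of a function of $u$ and a function of $u'$.

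Every other factor in the joint weight of spins and labels belongs to one side of the middle rings. Thus, given $G_{B^+}$ and that $V$ is good, the spins and labels on the inner side are independent of those on the outer side.

*Step 3: two replicas.* Given $G_{B^+}$, draw two independent copies $\sigma^1,\sigma^2$ of the spins, each with its labels. Let $J$ be the innermost group that is good in both copies, if one exists.

The event $J=V$ requires that $V$ be good in both copies, and otherwise involves only inner labels. By Step 2, exchanging the outer sides of the two copies preserves the law on this event. Consequently, $(\sigma^1_B,\sigma^1_{(B^+)^c})$ and $(\sigma^1_B,\sigma^2_{(B^+)^c})$ have the same law on the event that $J$ exists. The second pair has the product law, so
$$d(\sigma_B;\sigma_{(B^+)^c}\mid G_{B^+})\le\mathbb P(J\text{ does not exist}).$$
If $J$ does not exist, one copy has at least $k$ bad groups. Each copy, together with $G_{B^+}$, has the original joint law. By Step 1, the right side is at most $2^{2k}(e^{C\lambda}96\lambda\delta(r))^k\le(e^{C_1\lambda}\delta(r))^k$. ∎

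**Corollary IV.6.** *Finite-size criterion.—If $\delta(r_0)\le e^{-128C_1}$, then $\delta(r)\le\vartheta(r/r_0)$ for all dyadic $r_0\le r\le L/8$.*

*Proof.* Put $\lambda_i=32\cdot2^{2^i}$ and $r_{i+1}=\lambda_ir_i$. Then $\lambda_{i+1}=\lambda_i^2/32$ and $r_i/r_0=32^i\lambda_i/64$. Proposition IV.5 gives $\delta(r_i)\le e^{-2C_1\lambda_i}$ by induction.

Write $r=\lambda r_i$ with $1\le\lambda\le\lambda_i$. Proposition IV.5 for $\lambda\ge64$, or Lemma IV.3(b) for $\lambda<64$, gives $\delta(r)\le Ce^{-c\lambda\lambda_i}$. Finally, $\lambda\lambda_i=64\cdot32^{-i}r/r_0$ and $2^i\le1+\log_2(r/r_0)$. ∎

### C. Observation of single spins

In this subsection, the observation is $Y_x=s_x\sigma_x+\sqrt{s_x}\,g_x$ with $s\le s_x\le4s$. The posterior is then a ferromagnetic Ising model in the field $Y$.

We use the extended model of Ref. [17]. Put a spin $\sigma_e\in\{-1,0,1\}$ at the midpoint of each edge $e$. Give each half-edge $(x,e)$ the weight $1$, $(e^{2\beta_c}-1)^{-1/2}$ or $0$, according as $\sigma_e=\sigma_x$, $0$ or $-\sigma_x$. Summing over midpoints recovers the Ising weight. The half-edge weight is log-supermodular, so the FKG inequality and monotonicity in boundary conditions hold in every field.

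For two independent extended configurations $\sigma,\sigma'$, let $\mathcal D$ be the set where they differ. The sign of $\sigma-\sigma'$ is constant on each connected component of $\mathcal D$. We write $\leftrightarrow$ for connection in $\mathcal D$, and $\leftrightarrow^+$ for connection by a *positive* path, meaning one on which $\sigma>\sigma'$. Positive connections are increasing events in $(\sigma,-\sigma')$, so they satisfy the FKG inequality.

If the two copies have the same law, exchanging them on any component preserves the weight. Given $\mathcal D$, the signs of the components are then independent and uniform. Thus, if $M,M'$ are the magnetizations of a set $A$ in the two copies,
$$\mathbb E\big[(\sigma_x-\sigma'_x)(\sigma_y-\sigma'_y)\mid\mathcal D\big]=4\cdot\mathbf 1_{x\leftrightarrow y},\qquad \mathbb E\big[(M-M')^2\mid\mathcal D\big]=4\sum_{x,y\in A}\mathbf 1_{x\leftrightarrow y}.\tag{9}$$

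We need three lemmas on the zero-field model. They are proved in Appendices B 2–B 4.

**Lemma IV.7.** *Weak observations.—Let $\Delta$ be a square of side at most $k$. Let $\sigma,\sigma'$ be independent, each drawn from a mixture of Gibbs measures in $\Delta$ with fixed boundary spins. Let $0\le s_x\le h$, $O=\sum_{x\in\Delta}s_x\sigma_x\sigma'_x$ and $\kappa=hk^{7/4}$. Then $\mathbb E\,e^{c|O|/\kappa}\le4$. If moreover $\kappa\le c$ and $\bar\sigma=\mathbb E\sigma$, then*
$$D_{\rm KL}\Big(\mathrm{Law}(Y_\Delta)\,\Big\|\bigotimes_x\mathcal N(s_x\bar\sigma_x,s_x)\Big)\le C\kappa^2 .$$

**Lemma IV.8.** *Circuits with mass.—There are universal $c_1,b_0>0$ with the following property. For a $b$-block $u$, let $F_u$ be the event that a positive circuit in $u^+\setminus u$ surrounds $u$, and that at least $c_1b^{15/8}$ sites of $u$ are joined to the boundary of $u^+$ by positive paths in $u^+$. If $b_0\le b\le L/64$, then $\mathbb P(F_u)\ge2c_1$ in zero field, for any boundary spins of the two copies outside $u^{++}$.*

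**Lemma IV.9.** *Tortuosity.—There is $\alpha>0$ such that, for each $\varepsilon>0$, the following holds for some $c_\varepsilon>0$. Let $B$ be an $r$-block and $b\le r\le L/8$. With $\mu$-probability at least $1-\varepsilon$, every path of plus spins in $B^+$ of diameter at least $r/2$ meets at least $c_\varepsilon(r/b)^{1+\alpha}$ $b$-blocks.*

**Proposition IV.10.** *Mixing for single-spin observations.—There is a universal $\kappa>0$ such that, for each $\varepsilon>0$, the following holds for some dyadic $N$. Let $b\ge b_0$ be dyadic with $\kappa/4<sb^{7/4}\le\kappa$, and let $r=Nb\le L/8$. For every $r$-block $B$ and union $S$ of $r$-blocks, with $\Omega=B^+\setminus S$,*
$$d(\sigma_B;\sigma_{(B^+)^c}\mid Y_\Omega,\sigma_{S\cap B^+})\le\varepsilon .$$

*Proof.* Write $G$ for the conditioning data, and draw two independent extended configurations given $G$. Exchange them on all components that meet $B$. The new first copy has the posterior law and equals $\sigma'$ on $B$. It equals $\sigma$ outside $B^+$ unless $B\leftrightarrow(B^+)^c$. The left side is therefore at most $2\,\mathbb P(B\leftrightarrow^+(B^+)^c)$.

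*Step 1: most blocks are regular.* Call a $b$-block $u$ *interior* if $u^{++}\subset\Omega$. At most $72N$ blocks of $\Omega$ are not interior. Call an interior block *regular* if $F_u$ has probability at least $c_1$ in the field $Y$, with $\sigma=-1$ and $\sigma'=+1$ outside $u^{++}$. This property depends only on $Y_{u^{++}}$. By monotonicity, a regular block satisfies $\mathbb P(F_u\mid G)\ge c_1$.

For an event $F$, let
$$Z_F=\mathbb E_0\big[\mathbf 1_F\,e^{\langle Y,\sigma+\sigma'\rangle-\sum_xs_x}\big],$$
where $\mathbb E_0$ refers to the two zero-field copies in $u^{++}$ with these boundary spins. First let $Y$ be pure noise, $Y_x\sim\mathcal N(0,s_x)$. The mean of $Z_F$ is $\mathbb E_0[\mathbf 1_Fe^{O}]$. Its second moment is the same expression for two independent pairs, with the sum of all six overlaps in the exponent. Lemma IV.7 and Hölder's inequality give
$$\mathbb E\big(Z_F-\mathbb P_0(F)\big)^2\le C\kappa .$$
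Apply this to $F_u$ and to the whole space, and use Lemma IV.8. The block $u$ is then irregular with probability at most $C\kappa$. The true law of $Y_{u^{++}}$ is within distance $C\kappa$ of pure noise, by Lemma IV.7 and Pinsker's inequality. So the same bound holds under the true law.

By Lemma IV.4, any $k$ interior blocks whose $7\times7$ neighborhoods are disjoint are all irregular with probability at most $(C\kappa)^k$. There are at most $9N^2\,11^{k}$ connected sets of $k$ blocks in $B^+$. If such a set has $k/4$ irregular blocks, then $k/196$ of them have disjoint neighborhoods. The probability that this happens for some connected set with $k\ge N$ is at most
$$\sum_{k\ge N}9N^2\,22^k(C\kappa)^{k/196}.$$
We now fix $\kappa$ so small that this sum tends to zero as $N\to\infty$.

*Step 2: a crossing joins many regular blocks.* Let $\mathcal Z$ count the ordered pairs $(u,v)$ of regular blocks with $u^+\cap v^+=\emptyset$ and $u\leftrightarrow^+v$.

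A positive crossing from $B$ to $(B^+)^c$ contains a path of plus spins of $\sigma$ in $\Omega$ of diameter at least $r/2$. The pair $(\sigma,Y)$ has the original law, so Lemma IV.9 and Step 1 apply to it. For large $N$, outside an event of probability $\varepsilon/4$, this path meets $k\ge c_\varepsilon N^{1+\alpha}$ blocks. At least half of them are then interior and regular, and $\mathcal Z\ge k^2/8$. Markov's inequality gives
$$\mathbb P(B\leftrightarrow^+(B^+)^c)\le\varepsilon/4+8c_\varepsilon^{-2}N^{-2-2\alpha}\,\mathbb E\mathcal Z .\tag{10}$$

*Step 3: the observation limits $\mathcal Z$.* Take regular blocks $u,v$ with $u^+\cap v^+=\emptyset$. If $F_u$, $F_v$ and $u\leftrightarrow^+v$ all occur, planarity joins at least $c_1^2b^{15/4}$ pairs in $u\times v$. By the FKG inequality,
$$c_1^4\,b^{15/4}\,\mathbb P(u\leftrightarrow^+v\mid G)\le\sum_{x\in u,\,y\in v}\mathbb P(x\leftrightarrow y\mid G).$$
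Let $M=\sum_{x\in\Omega}\sigma_x$. The estimator $\sum_{x\in\Omega}Y_x/s_x$ has mean square error at most $9r^2/s$. The conditional mean does at least as well, so $\mathbb E(M-M')^2=2\,\mathbb E\,\mathrm{Var}(M\mid G)\le18r^2/s$. Equation (9) now yields
$$\mathbb E\mathcal Z\le Cb^{-15/4}r^2/s\le CN^2/\kappa .$$
Insert this into Eq. (10) and take $N$ large. ∎

### D. From single spins to block spins

Let $H$ be an admissible observation. On each cell of $\Omega=B^+\setminus S$, add an independent observation
$$H'_D=Q'_D\sigma_D+Q_D'^{1/2}g'_D,\qquad Q'_D=s_DI-Q_D .$$
The joint likelihood of $(H,H')$ depends on the spins only through $Y=H+H'$, which is an observation of the kind treated in Sec. IV C. Since $Q'_D$ annihilates constants, $0\preceq Q'\preceq4s(I-P_\ell)$.

The next lemma, proved in Appendix B 5, says that conditional magnetizations vary slowly on the scale of a cell.

**Lemma IV.11.** *Smoothness.—Let $\ell\le w\le L/8$. In a $w$-block, let $\bar\sigma$ be the conditional expectation of $\sigma$ given the spins on its boundary layer and outside it. Then, summing over the block,*
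$$\mathbb E\,|(I-P_\ell)\bar\sigma|^2\le Cw^{7/4}(\ell/w)^c .$$

**Proposition IV.12.** *The added observation is nearly pure noise.—In the setting of Proposition IV.10, for each $N$ and $\varepsilon>0$ there is $\theta>0$ such that $\ell\le\theta b$ implies*
$$d(H'_\Omega;\sigma_{(B^+)^c}\mid G_{B^+})\le\varepsilon .$$

*Proof.* Choose a dyadic $w$ with $\ell\le w\le b$. Let $\eta$ consist of the spins outside $\Omega$ and the spins on the boundary layers of all $w$-blocks. Put $\bar\sigma=\mathbb E[\sigma\mid\eta]$. Given $\eta$, the at most $9N^2(b/w)^2$ $w$-blocks in $\Omega$ are independent. We make two changes to the law of $(\eta,H_\Omega,H'_\Omega)$.

First, replace $\sigma$ by $\bar\sigma$ in the definitions of $H$ and $H'$. By Lemma IV.7, the KL divergence between the old and new laws is at most
$$CN^2(b/w)^2(sw^{7/4})^2\le CN^2(w/b)^{3/2}.$$
Second, replace the mean $Q'\bar\sigma$ of $H'$ by zero. By Lemma IV.11, the divergence for this change is
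$$\tfrac12\,\mathbb E\langle\bar\sigma,Q'\bar\sigma\rangle\le CN^2(b/w)^2\,sw^{7/4}(\ell/w)^c\le CN^2(b/w)^{1/4}(\ell/w)^c .$$
Choose $w/b$ small and then $\ell/w$ small. By Pinsker's inequality, the true law is within $\varepsilon/4$ of a law under which $H'$ is independent of $(\eta,H)$ and has the law $\gamma=\mathcal N(0,Q')$. It follows that
$$\mathbb E\|\mathbb P(H'_\Omega\mid\eta,H_\Omega)-\gamma\|\le\varepsilon/2 .$$
Observations on $S$ carry no information once $\sigma_S$ is known. By Jensen's inequality, the same bound therefore holds when we condition on $G_{B^+}$, or on $(G_{B^+},\sigma_{(B^+)^c})$. The triangle inequality completes the proof. ∎

*Proof of Theorem IV.2.* Take $\varepsilon=\frac12e^{-128C_1}$. Choose $N$ from Proposition IV.10 and $\theta\le1/b_0$ from Proposition IV.12. The dyadic $b$ with $\kappa/4<sb^{7/4}\le\kappa$ is comparable to $\xi$. So, for a universal $\theta_0$, the condition $\ell\le\theta_0\xi$ implies $\ell\le\theta b$ and $b\ge b_0$.

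Put $r_0=Nb\asymp\xi$. For $r<r_0$, the claim follows from $\delta\le1$. Otherwise, for an $r_0$-block $B$, Eq. (7) gives
$$d(\sigma_B;\sigma_{(B^+)^c}\mid G_{B^+})\le d(H'_\Omega;\sigma_{(B^+)^c}\mid G_{B^+})+d(\sigma_B;\sigma_{(B^+)^c}\mid G_{B^+},H'_\Omega)\le2\varepsilon .$$
Hence $\delta(r_0)\le e^{-128C_1}$, and Corollary IV.6 applies. ∎

### E. Locality of the flow and accuracy of the sampler

Set $a_0=\theta_0^{7/4}$.

*Proof of Theorem IV.1.* Cell by cell, observing $X_t$ is equivalent to an observation with
$$Q=a\,2^{-7j/4}\big[(1-t)P_{2^j}+t\,2^{-7/4}P_{2^{j+1}}\big].$$
This is admissible with $\ell=2^{j+1}$ and $s=a\ell^{-7/4}$. Thus $\xi=\ell a^{-4/7}$ and $\ell\le\theta_0\xi$. All moments of $\Phi_u$ are bounded, by (A1) and (A3).

We may assume $16\le R\le2^{-j}L/2$, since the claim is trivial otherwise. Choose a dyadic $r\in(2^jR/8,2^jR/4]$, and let $B$ be the $r$-block containing $u$. Then $B^+\subset W$. Take $S=\emptyset$. By Lemma IV.3(a) and Theorem IV.2, the conditional laws of $\sigma_B$ given $X_t$ and given $X_{t,W}$ have mean distance at most $2\delta(r)\le\vartheta(a^{4/7}R)$.

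For probability measures $\nu,\nu'$ at distance $\tau$, Hölder's inequality gives
$$|\nu(f)-\nu'(f)|^p\le(2\tau)^{p-1}(\nu+\nu')(|f|^p).$$
Take $f=\Phi_u$, average, and apply the Cauchy–Schwarz inequality. This proves the first bound.

For the second, take $R=|u-v|$, so that $v$ lies outside $B^+$. Lemma IV.3(b) gives $d(\sigma_B;\sigma_{(B^+)^c}\mid X_t)\le2\delta(r)$. Apply the same argument to $f=\Phi_u\Phi_v$, with the joint and product posterior laws. ∎

*Proof of Theorem III.1.* Order the patch updates of Algorithm 1, and first suppose that each one conditions on all stored variables. Then the stored variables have their exact joint law at every stage, and the output is $\mu$.

During step 2, the stored variables are $X^{(j)}$ on some patches and $X^{(j+1)}$ on the others. They form an admissible observation with $\ell=2^{j+1}$ and $s=a\ell^{-7/4}$. Given $\sigma$ and the stored variables, the law of $X^{(j)}_B$ depends only on $\sigma_B$ and $X^{(j+1)}_B$. By Lemma IV.3(a), conditioning only on $B^+$ changes the update by at most $\delta(\ell R)\le\vartheta(a^{4/7}R)$ on average.

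In step 3, the same bound holds with $\ell=1$, $s=a$ and $S$ the union of the finished patches.

Markov kernels contract total variation, so these errors add. There are at most $2L^2$ patches. The total error is therefore at most $L^2\vartheta(a^{4/7}R)$.

In the second version, both drifts in Eq. (5) are bounded and Lipschitz for each fixed $L$. By Girsanov's theorem, the divergence of the exact path law from the local one at a given level is at most
$$\frac a2\int_0^1\sum_u\big\|m_{t,u}-\mathbb E[\Phi_u\mid X_{t,W(u)}]\big\|_{L_2}^2\,dt ,$$
where $W(u)$ is the window of $u$. By Theorem IV.1, the sum over all levels is at most $L^2\vartheta(a^{4/7}R)$. Pinsker's inequality and the choice of $R$ finish the proof. ∎

### F. Locality length and the fixed point

The length $a^{-4/7}$ in Theorem IV.1 cannot be improved.

**Theorem IV.13.** *Lower bound on the locality length.—Let $a\le a_0$, $2^{-j}L\ge16a^{-4/7}$ and $m=\mathbb E[\Phi_0\mid X^{(j)}]$. Let $W$ be the ball of radius $R$ around $0$, with $R+1\le ca^{-4/7}$. Then*
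$$\big\|m-\mathbb E[\Phi_0\mid X^{(j)}_W]\big\|_{L_2}^2\ge\tfrac12\|m\|_{L_2}^2\ge ca^{1/7}.$$

*Proof.* Write $X=X^{(j)}$, $R'=a^{-4/7}$ and $T=\sum_{|v|\le R'}X_v$. By (A1), $\mathbb E\Phi_0T\ge c\sqrt a\,R'^{7/4}$ and $\mathbb ET^2\le C(R'^2+aR'^{15/4})\le CR'^2$. Hence
$$\|m\|_{L_2}^2\ge(\mathbb E\Phi_0T)^2/\mathbb ET^2\ge ca^{1/7}.$$

Now let $W'$ be the ball of radius $2R$. Let $X'$ be a second observation (1) of the same spins, with independent noise. On $W'$, the pair $(X,X')$ can be obtained by processing a single-spin observation of strength $2a\,2^{-7j/4}$. By Lemma IV.7, its divergence from standard Gaussian noise is at most $Ca^2(R+1)^{7/2}$.

The divergence of any law from a standard Gaussian is at least half the squared norm of its mean. Apply this to the law of $X'_{W'}$ given $X_{W'}$, and use translation invariance. The divergence is at least
$$\frac a2\sum_{u\in W}\big\|\mathbb E[\Phi_u\mid X_{W'}]\big\|_{L_2}^2\ge\frac a2\,|W|\,\big\|\mathbb E[\Phi_0\mid X_W]\big\|_{L_2}^2 .$$
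Thus $\|\mathbb E[\Phi_0\mid X_W]\|_{L_2}^2\le Ca(R+1)^{3/2}$, which is at most $\frac12\|m\|_{L_2}^2$ in the stated range. The claim follows from Pythagoras' theorem. ∎

*Remark.* When the mass is negligible, the flow of Ref. [7] observes long-wavelength modes with strength $s\simeq\Lambda^2$. With the block cutoff and $\Lambda=2^{-j}$, this canonical normalization corresponds to $a=2^{-j/4}$. Theorems IV.1 and IV.13 then give a locality length of order $2^ja^{-4/7}=\Lambda^{-8/7}$ in microscopic units. Logarithmic patches thus require the anomalous exponent $15/8$ in Eq. (2).

**Corollary IV.14.** *A quasi-local non-Gaussian fixed point.—Let $\Phi^*$ be the continuum Ising magnetization field integrated over the unit squares of the plane, and let $X^*=\sqrt a\,\Phi^*+g$ with $a\le a_0$. The law of $X^*$ is a non-Gaussian fixed point of Eq. (2). For the ball $W$ of radius $R$ around $0$,*
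$$\big\|\mathbb E[\Phi^*_0\mid X^*]-\mathbb E[\Phi_0^*\mid X^*_W]\big\|_{L_2}\le\vartheta(a^{4/7}R).$$

*Proof.* Let $L\to\infty$ and then $j\to\infty$. By (A6), finite families of block spins converge in law to $\Phi^*$, and their moments are bounded. So $X^{(j)}$ and $X^{(j+1)}$ both converge to $X^*$, which is therefore fixed by Eq. (2). It is non-Gaussian because $\Phi_0^*$ is.

For a finite window $W$, with $\varphi$ the standard Gaussian density,
$$\|\mathbb E[\Phi_0\mid X_W]\|_{L_2}^2=\int\frac{\big(\mathbb E[\Phi_0\,\varphi(x-\sqrt a\,\Phi_W)]\big)^2}{\mathbb E[\varphi(x-\sqrt a\,\Phi_W)]}\,dx .$$
The integrand converges pointwise. It is dominated by $\mathbb E[\Phi_0^2\,\varphi(x-\sqrt a\,\Phi_W)]$, which converges in $L_1$. Hence the integral converges.

For finite $W'\supset W$, Theorem IV.1 bounds the difference between the integrals for $W'$ and $W$ by $\vartheta(a^{4/7}R)^2$. Pass to the limit, and then let $W'$ increase to $\mathbb Z^2$. ∎

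## V. DISCUSSION

We have shown that the block-spin RG flow of the critical planar Ising model is quasi-local at every scale, and that its local inverse generates the model in total variation. This establishes the mechanism proposed in Ref. [7] at an interacting critical point. The proof assumes nothing about the renormalized action, and it does not expand around a Gaussian theory.

The result has four limitations.

- The decay is exponential only up to the factor $\ln^5R$, which comes from the iteration in Corollary IV.6.
- The normalization $a$ must be below a universal constant that we have not estimated.
- We treat a block cutoff and stochastic samplers. We make no claim about the heat-kernel cutoff or the deterministic sampler of Ref. [7].
- Theorem III.1 shows that accurate local maps exist. It does not bound the cost of learning or evaluating them.

The criterion of Sec. IV B uses only the Markov property, the locality of the observation and Lemma IV.4. For other critical models with the same ratio mixing, it reduces the locality of an RG flow to an estimate at one scale. Verifying that estimate without the ferromagnetic structure used in Sec. IV C is the natural next problem.

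## APPENDIX A: KNOWN RESULTS USED IN THE MAIN TEXT

We write $\phi$ for the critical FK-Ising measure. Spins are obtained from it by giving independent signs to the open clusters. We write $\Delta_k$ for a square of radius $k$.

**(A1)** *Crossing and arm estimates* [22]. Uniformly in size and boundary conditions, a rectangle of fixed aspect ratio is crossed by an open path with probability at least $c$, and likewise by a dual-open path. Together with the one-arm exponent $1/8$ and the FKG inequality, this gives the following standard bounds for $1\le\rho\le R$.

- Uniformly in boundary conditions, $\Delta_R\setminus\Delta_\rho$ contains an open circuit around $\Delta_\rho$ with probability at least $1-C(\rho/R)^c$.
- Uniformly in boundary conditions, $\phi(\Delta_\rho\leftrightarrow\Delta_R^c)\le C(\rho/R)^{1/8}$.
- On the torus, $\langle\sigma_x\sigma_y\rangle\asymp(1+|x-y|)^{-1/4}$.

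**(A2)** *Comparison of boundary conditions* [23]. For any boundary spins $\eta$, $|\langle\sigma_{x_1}\cdots\sigma_{x_k}\rangle^\eta|\le\langle\sigma_{x_1}\cdots\sigma_{x_k}\rangle^+$.

**(A3)** *Gaussian inequality* [24]. In a zero-field Ising ferromagnet, each even correlation is at most the sum over pairings of products of two-point functions. Plus boundary conditions are included by contracting the boundary to one spin.

**(A4)** *General RSW theorem* [25, Theorem 1]. For each $\rho\ge1$, there is a homeomorphism $\psi_\rho$ of $[0,1]$ with the following property. Consider any positively associated bond percolation on $\mathbb Z^2$ that is invariant under the lattice symmetries. If a $2k\times2\rho k$ rectangle is crossed in the short direction with probability $q$, then it is crossed in the long direction with probability at least $\psi_\rho(q)$.

**(A5)** *Roughness of random curves* [26, Theorem 1.3 and Eq. (1.21)]. Consider random collections of lattice paths in a square of side $O(r)$. Call a family of rectangles well separated if each is at least its own diameter away from the others. Suppose that, for some aspect ratio and some $q<1$, any $k$ well-separated rectangles of length at least one are all crossed lengthwise with probability at most $Cq^k$. Then there is $\alpha>0$ such that, uniformly in $r$ and with probability at least $1-\varepsilon$, covering any of the paths of diameter at least $r/2$ by sets of diameter $b\ge1$ requires at least $c_\varepsilon(r/b)^{1+\alpha}$ sets.

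**(A6)** *Scaling limit* [13]. On $h\mathbb Z^2$, the critical field $h^{15/8}\sum_x\sigma_x\delta_x$ converges in law as $h\to0$, and the integral of the limit over a unit square is non-Gaussian. Convergence extends from smooth test functions to indicators of squares by the two-point bound in (A1).

## APPENDIX B: PROOFS IN THE MAIN TEXT

### 1. Proof of Lemma IV.4

Let $Z(\eta,\zeta)$ be the partition function of the collar, with spins $\eta$ inside and $\zeta$ outside. It is a marginal of a log-supermodular weight, so it is log-supermodular. Therefore
$$D(\eta,\zeta)=\ln\frac{Z(\eta,\zeta)\,Z(-,-)}{Z(\eta,-)\,Z(-,\zeta)}$$
is nonnegative and increasing in both arguments.

The ratio $Z(+,-)/Z(+,+)$ is the wired FK probability that no open path crosses the collar. Chaining $O(\lambda)$ dual crossings and using (A1) and the FKG inequality shows that it is at least $e^{-C\lambda}$. Thus $0\le D\le D(+,+)\le2C\lambda$. So $Z(\eta,\zeta)$ is a function of $\eta$ times a function of $\zeta$, up to a factor between $1$ and $e^{2C\lambda}$. This proves the lemma. ∎

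In particular, local events have comparable probabilities on the torus, on $\mathbb Z^2$, and with arbitrary boundary spins beyond a proportional collar.

### 2. Proof of Lemma IV.7

Let $\mathsf G_{xy}=\langle\sigma_x\sigma_y\rangle^+_\Delta$. Two one-arm events in disjoint squares give $\mathsf G_{xy}\le C(\rho_x\rho_y)^{-1/8}$, where $\rho_z=1+\min\{|x-y|,\mathrm{dist}(z,\Delta^c)\}$. Summing, $\|\mathsf G\|_{\rm HS}\le Ck^{7/4}$.

Let $\psi,\psi'$ be independent centered Gaussian vectors with covariance $\mathsf G$. Expanding the power and using (A2) and (A3) gives $\mathbb E\,O^{2i}\le h^{2i}\,\mathbb E\langle\psi,\psi'\rangle^{2i}$. Hence, if $th\|\mathsf G\|_{\rm HS}\le1/2$,
$$\mathbb E\cosh(tO)\le\det(I-t^2h^2\mathsf G^2)^{-1/2}\le e^{1/4}.$$
This proves the first claim.

For the second, let $\sigma'$ have the same law as $\sigma$. The likelihood ratio in question has second moment $\mathbb E\,e^{\bar O}$, where
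$$\bar O=\sum_xs_x(\sigma_x-\bar\sigma_x)(\sigma'_x-\bar\sigma_x).$$
The variable $\bar O$ has mean zero, and it is a conditional expectation of a signed sum of four overlaps. So $\mathbb E\,e^{c|\bar O|/\kappa}\le4$ by Jensen's and Hölder's inequalities. For small $\kappa$, the divergence is at most $\ln\mathbb E\,e^{\bar O}\le C\kappa^2$. ∎

### 3. Proof of Lemma IV.8

Begin with two independent zero-field copies on the torus. Let $v$ be the translate of $u$ by $2b$ along an axis. Let $Z$ count the pairs $(x,y)\in u\times v$ with $x\leftrightarrow^+y$, and let $M$ be the magnetization of $u\cup v$. Equation (9), (A1) and (A3) give
$$\mathbb EZ=\tfrac14\sum_{x\in u,\,y\in v}\langle\sigma_x\sigma_y\rangle\ge cb^{15/4},\qquad \mathbb EZ^2\le\tfrac1{16}\,\mathbb E(M-M')^4\le Cb^{15/2}.$$
By the Paley–Zygmund inequality, $Z\ge cb^{15/4}$ with probability at least $c$.

Let $N_u$ count the sites of $u$ joined to the boundary of $u^+$ by positive paths in $u^+$. Since $Z\le N_uN_v$, translation invariance gives $\mathbb P(N_u\ge cb^{15/8})\ge c$. By Lemma IV.4, the same holds on $\mathbb Z^2$, for every dyadic scale.

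On $\mathbb Z^2$, declare an edge open if its midpoint and both endpoints are positive. This percolation is invariant and positively associated. When $N_u>0$, one of four rectangles of size $b\times3b$ is crossed in the short direction. Applying (A4) at scale $b/2$, together with the FKG inequality, produces a positive circuit in $u^+\setminus u$ with probability at least $c$. A further use of the FKG inequality gives $\mathbb P(F_u)\ge c$. Lemma IV.4 transfers this bound to arbitrary boundary spins outside $u^{++}$. ∎

### 4. Proof of Lemma IV.9

By Lemma IV.4, we may work on $\mathbb Z^2$. We verify the hypothesis of (A5) for paths of plus spins.

Consider a rectangle of length $h$ and width $h/100$, with $h$ larger than a suitable constant. A circuit of minus spins around its center, between the radii $h/8$ and $h/4$, blocks every lengthwise plus crossing. By (A1), an open FK circuit exists there with probability at least $c$, and its sign is minus with probability $1/2$. By Lemma IV.4, the bound persists given all spins outside the square of radius $h/2$. Those spins determine the crossings of the other rectangles in a well-separated family. Hence $k$ such rectangles are all crossed with probability at most $(1-c)^k$.

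Among rectangles of bounded length, a fixed fraction have disjoint lattice neighborhoods. For those, the same estimate follows from finite energy. The lemma now follows from (A5). ∎

### 5. Proof of Lemma IV.11

We use a coupling of one-arm measures of the kind introduced in Ref. [27]. Let $x,y$ lie in one cell, at distance at least $2R\ge128\ell$ from the boundary layer. We claim that
$$\mathbb E|\bar\sigma_x-\bar\sigma_y|\le CR^{-1/8}(\ell/R)^c .\tag{B1}$$
Center all squares $\Delta_k$ at $(x+y)/2$, and put $\rho=\sqrt{\ell R}$. In this proof, $\leftrightarrow$ denotes FK connection.

*Step 1.* Let $\gamma$ be a circuit surrounding $\Delta_\rho$, and let $\phi_\gamma$ be the wired measure inside it. Put $A=\{\Delta_{2\ell}\leftrightarrow\gamma\}$. We show that
$$|\phi_\gamma(x\leftrightarrow\gamma)-\phi_\gamma(y\leftrightarrow\gamma)|\le C\ell^{-1/8}(\ell/\rho)^c\,\phi_\gamma(A).\tag{B2}$$
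Compare $\phi_\gamma(\cdot\mid A)$ with its image under the point reflection that exchanges $x$ and $y$. By the FKG inequality, both measures dominate the free measure on $\Delta_\rho$, also after any edges have been revealed.

First sample the edges outside $\Delta_\rho$. Then sample the three configurations edge by edge with common uniform variables. Do this by exploring, from the outside, the dual clusters of the free configuration in $\Delta_\rho\setminus\Delta_{2\ell}$.

By (A1), with probability at least $1-C(\ell/\rho)^c$, the exploration stops at a circuit $\gamma_0$ that is open in all three configurations. The two conditioned measures then have the same law inside $\gamma_0$, namely $\phi_{\gamma_0}(\cdot\mid\Delta_{2\ell}\leftrightarrow\gamma_0)$. In both, $x$ reaches the outer boundary exactly when it reaches $\gamma_0$.

If no circuit is found, no edge of $\Delta_{2\ell}$ has been revealed, and $A$ does not depend on those edges. In this case, $x$ reaches the boundary with conditional probability at most $C\ell^{-1/8}$ under either measure. This proves Eq. (B2).

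*Step 2.* Let $F$ be a function of the spins outside $\Delta_R$, with $|F|\le1$. It suffices to bound $\mathbb E[F(\sigma_x-\sigma_y)]$. Condition on the outermost open circuit $\gamma$ in $\Delta_R\setminus\Delta_\rho$ that surrounds $\Delta_\rho$.

Suppose first that there is no such circuit. The sign of $x$ is independent of $F$ unless $x\leftrightarrow\Delta_R^c$, and likewise for $y$. By the FKG inequality and (A1), this case contributes at most $CR^{-1/8}(\rho/R)^c$.

If the circuit exists, the conditional expectation is
$$\mathbb E[F\sigma_\gamma\mid\text{edges on and outside }\gamma]\,\big(\phi_\gamma(x\leftrightarrow\gamma)-\phi_\gamma(y\leftrightarrow\gamma)\big),$$
where $\sigma_\gamma$ is the common spin on $\gamma$. The first factor vanishes unless $\gamma\leftrightarrow\Delta_R^c$. By Eq. (B2), the total contribution is at most
$$C\ell^{-1/8}(\ell/\rho)^c\,\phi(\Delta_{2\ell}\leftrightarrow\Delta_R^c)\le CR^{-1/8}(\ell/\rho)^c .$$
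This proves Eq. (B1).

*Step 3.* By (A1) and (A2), $|\bar\sigma_x|\le C(1+d_x)^{-1/8}$, where $d_x$ is the distance from $x$ to the boundary layer. The cells within distance $O(\ell)$ of that layer therefore contribute at most $Cw\ell^{3/4}$ to $\mathbb E|(I-P_\ell)\bar\sigma|^2$.

In every other cell, Eq. (B1) gives $\mathbb E(\bar\sigma_x-\bar\sigma_y)^2\le Cd_x^{-1/4}(\ell/d_x)^c$. Taking $c<3/4$ and summing over $x$ gives $Cw^{7/4}(\ell/w)^c$, as required. ∎

## REFERENCES

[1] S. Sang and T. H. Hsieh, arXiv:2404.07251.

[2] F. Hu, G. Liu, Y. F. Zhang, and X. Gao, arXiv:2508.06614.

[3] C. Bény, arXiv:1301.3124.

[4] T. Marchand, M. Ozawa, G. Biroli, and S. Mallat, Phys. Rev. X **13**, 041038 (2023).

[5] A. Singha, J. Kauffmann, E. Cellini, K. Jansen, and S. Nakajima, arXiv:2604.10209.

[6] A. Hasenfratz, E. T. Neil, L. Parato, and N. Schwartz, arXiv:2608.28580.

[7] K. Masuki and Y. Ashida, *Renormalization Group Flow Matching for Scalable Local Generative Modeling*, arXiv:2608.23696.

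[8] A. C. D. van Enter, R. Fernández, and A. D. Sokal, J. Stat. Phys. **72**, 879 (1993).

[9] K. Haller and T. Kennedy, J. Stat. Phys. **85**, 607 (1996).

[10] L. Bertini, E. N. M. Cirillo, and E. Olivieri, J. Stat. Phys. **97**, 831 (1999); arXiv:1110.5799.

[11] K. Gawędzki and A. Kupiainen, Commun. Math. Phys. **99**, 197 (1985).

[12] Y. F. Zhang and S. Gopalakrishnan, arXiv:2502.13210; arXiv:2511.01976.

[13] F. Camia, C. Garban, and C. M. Newman, Ann. Probab. **43**, 528 (2015); Ann. Inst. H. Poincaré Probab. Stat. **52**, 146 (2016).

[14] T. J. Osborne and A. Stottmeister, arXiv:2304.03224.

[15] F. Arz, arXiv:2608.18862.

[16] T. L. Bell and K. G. Wilson, Phys. Rev. B **11**, 3431 (1975).

[17] M. Aizenman, M. Harel, and R. Peled, arXiv:1907.06459.

[18] J. Ding and J. Xia, arXiv:1905.05651.

[19] J. Ding, F. Huang, and A. Xia, arXiv:2310.12141.

[20] F. Huang and A. Xia, arXiv:2612.27205.

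[21] W. Xi, arXiv:2606.09705.

[22] H. Duminil-Copin, C. Hongler, and P. Nolin, Commun. Pure Appl. Math. **64**, 1165 (2011).

[23] J. Ginibre, Commun. Math. Phys. **16**, 310 (1970).

[24] C. M. Newman, Z. Wahrsch. Verw. Gebiete **33**, 75 (1975).

[25] L. Köhler-Schindler and V. Tassion, arXiv:2011.04618.

[26] M. Aizenman and A. Burchard, Duke Math. J. **99**, 419 (1999).

[27] C. Garban, G. Pete, and O. Schramm, J. Amer. Math. Soc. **26**, 939 (2013).
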